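# Universal Online Learning with Few Labels: Selective Sampling Whenever It Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning of arbitrary measurable functions from non-i.i.d. inputs when a label is revealed only on request. With full supervision, Blanchard [1] characterized the input processes that admit universal consistency, using a nearest neighbor rule that caps how often each example is reused. We settle the corresponding questions for selective sampling. For every label budget $q$ of regular polynomial growth, such as $q(T)=T^\alpha$ with $0<\alpha\le1$, we characterize the processes that admit universal learning with $o(q(T))$ labels. We also give one rule that succeeds on all of them, in any separable metric space and with label noise. In particular, whenever universal learning is possible, it is possible with a vanishing fraction of the labels. We show that such a rule must be randomized and must adapt its requests to the labels it has seen. As an application, we determine the learnable context processes of every finite stochastic partial monitoring game.

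## 1. Introduction

We ask how many labels an online learner needs when nothing is assumed about the target function. Inputs $\mathbb X=(X_t)_{t\ge1}$ arrive from a general stochastic process on a separable metric space. At time $t$ the learner predicts the value associated with $X_t$, and then decides whether to request the label $Y_t$. A rule is *universally consistent* if its average error vanishes for every measurable target. Given a budget $q$, there are two main questions: 1. which processes admit a universally consistent rule that requests $o(q(T))$ of the first $T$ labels, and 2. does one rule achieve this on all such processes?

**Motivation and related work.** Results on selective sampling can be grouped by what they restrict. A first group allows arbitrary sequences but competes with a restricted set of predictors [8, 9]. A second group restricts both inputs and targets. For instance, [11] treats VC classes with i.i.d. inputs, and [10] treats independent inputs whose law drifts within a totally bounded family. A third group allows general targets but assumes i.i.d. inputs [12].

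We allow all targets and look for the weakest possible assumption on the inputs. This is the program of Hanneke [6, 7], in which a rule is called *optimistically universal* if it succeeds on every process on which some rule succeeds. With full supervision and bounded loss, Blanchard [1] proved that the learnable processes are those that visit a sublinear number of cells of every countable partition. This condition is called SMV. It also governs bounded real-valued regression with adversarial responses [5] and stationary contextual bandits with finitely many arms [3]. General concept classes are treated in [18]. All these learners receive feedback at every round. At the other extreme, a learner who sees only an initial segment of the labels needs Hanneke's stronger continuous submeasure condition [6].

To our knowledge, no characterization was known for any label budget, and no rule making $o(T)$ requests was known to be consistent on all of SMV, even without noise.

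**Contributions.** We answer both questions for all budgets of regular polynomial growth. The characterization counts the cells of a partition needed to cover most of the first $T$ inputs. It gives a strict hierarchy of classes whose largest member is SMV. We then extend the finite-arm theorem of [3] from bandit feedback to all finite partial monitoring games. Earlier work on contextual partial monitoring assumes a model class [15, 16].

The key tool is the cap of [1]. Linking each input to its capped nearest neighbor produces a tree of bounded degree, along which every measurable function has sublinear variation. We use the degree bound twice. First, it lets large pieces of the tree share a few labels. Second, it lets the learner measure its own error cheaply: an example has at most three future children, so the learner can buy its label in advance and compare it with theirs.

Several other ingredients have precedents. Rounds are grouped along a capped nearest neighbor tree in [5]. Occasional exploration is used to tune a parameter in [3], which is the closest work to ours. Products of neighboring labels are used to cancel noise in [13], and importance weighting of random requests is standard [9]. Our lower bounds adapt the random labelings of [6] and the repeated-input construction of [4].

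**Outline of the paper.** Section 2 gives the setup and Section 3 the results. Section 4 rules out simple sampling strategies. Section 5 constructs the rule for $o(T)$ labels, and Section 6 treats general budgets. Section 7 turns to partial monitoring, and Section 8 lists remaining questions.

## 2. Formal setup and preliminaries

**Instance and value space.** The instance space $(\mathcal X,\rho)$ is a separable metric space with its Borel $\sigma$-algebra. The value space $\mathcal Y$ is a bounded closed convex subset of a separable Hilbert space, containing two distinct points $y_0,y_1$. After rescaling, its diameter is at most $1$.

**Input and output processes.** The inputs form an arbitrary stochastic process $\mathbb X$. The labels are generated by an unknown Markov kernel $\kappa$: given $\mathbb X$, the $Y_t$ are independent with laws $\kappa(X_t)$. The target is $f^*(x)=\int y\,\kappa(x)(dy)$. The labels are *noiseless* if $Y_t=f^*(X_t)$.

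**Selective sampling and consistency.** At round $t$ a rule outputs $\hat Y_t\in\mathcal Y$ and decides whether to request $Y_t$. Both are measurable functions of $X_1,\dots,X_t$, the labels requested earlier, and private randomness independent of the data. A label cannot be requested after its round. Let $Q_T$ be the number of requests in rounds $1,\dots,T$. The rule is *consistent* if
$$\frac1T\sum_{t\le T}\|\hat Y_t-f^*(X_t)\|^2\to0\quad(a.s.),$$
and *universally consistent* under $\mathbb X$ if this holds for every $\kappa$.

This covers classification with countably many classes. Encode the classes as orthonormal vectors and predict the largest coordinate of $\hat Y_t$. The conditional error probability then exceeds that of the Bayes rule by at most $2\|\hat Y_t-f^*(X_t)\|$.

**Budgets and optimistically universal rules.** A *budget* is a function $q(T)=\sum_{t\le T}p_t$, where $1\ge p_1\ge p_2\ge\dots>0$ and, for some constant $C$,
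$$q(T)\le C\,T\,p_T\qquad\text{for all }T.\tag{1}$$
Up to constant factors this includes $T$, $T/\log T$, and $T^\alpha(\log T)^\beta$ for $0<\alpha<1$ and real $\beta$.

A rule *$q$-learns* $\mathbb X$ if, for every $\kappa$, it is consistent and $Q_T=o(q(T))$ almost surely. Let $\mathrm{SUOL}_q$ be the set of processes that some rule $q$-learns. That rule may depend on the law of $\mathbb X$. A rule is *optimistically universal for $q$* if it $q$-learns every process in $\mathrm{SUOL}_q$. The questions that [7] posed for full supervision take the following form.

**Problem 1.** *Which processes belong to $\mathrm{SUOL}_q$?*

**Problem 2.** *Is there an optimistically universal rule for $q$?*

All partitions below are countable measurable partitions of $\mathcal X$. For a partition $\mathcal P$, let $N_{\mathcal P}(\epsilon,T)$ be the least number of cells whose union contains $X_t$ for all but at most $\epsilon T$ of the rounds $t\le T$. In particular, $N_{\mathcal P}(0,T)$ is the number of visited cells.

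**Condition SMV** [6]. *For every partition $\mathcal P$, $N_{\mathcal P}(0,T)=o(T)$ almost surely.*

**Condition $\mathrm{SMV}_q$.** *For every partition $\mathcal P$ and every $\epsilon>0$, $N_{\mathcal P}(\epsilon,T)=o(q(T))$ almost surely.*

We use the same names for the corresponding sets of processes. Since $N_{\mathcal P}(\epsilon,T)\le N_{\mathcal P}(0,T)\le N_{\mathcal P}(\epsilon,T)+\epsilon T$, the two conditions agree for $q(T)=T$. For i.i.d. or stationary inputs, the ergodic theorem shows that $N_{\mathcal P}(\epsilon,T)$ is almost surely bounded in $T$. These processes therefore satisfy $\mathrm{SMV}_q$ for every budget.

**The capped tree.** Call a round $t$ *new* if $X_t\notin\{X_1,\dots,X_{t-1}\}$. Each round $t\ge2$ receives a parent $\phi(t)<t$, as follows.

- If $t$ is new, consider the earlier new rounds that currently have fewer than two new children. The latest earlier new round is always among them. Then $\phi(t)$ is the one whose input is closest to $X_t$, with ties going to the smallest index.
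- If $t$ is not new, $\phi(t)$ is the latest earlier round with the same input.

On new rounds this is the neighbor used by the 2C1NN rule of [1]. We attach the repeated inputs as well because their noisy labels carry information. The result is a tree on the positive integers, built online without labels, in which every round has at most three children.

We use the following published result. It is the universal consistency of 2C1NN on SMV, applied to the bounded separable metric space $\mathcal Y$. Its proof for general value spaces uses the reduction of [2]. Repeated inputs contribute zero to the sum.

**Theorem 1** (Blanchard [1]). *If $\mathbb X\in\mathrm{SMV}$ and $f^*:\mathcal X\to\mathcal Y$ is measurable, then*
$$V_T:=\sum_{t=2}^T\|f^*(X_t)-f^*(X_{\phi(t)})\|=o(T)\quad(a.s.).$$

**Notations.** We write $[T]=\{1,\dots,T\}$, $m_t=f^*(X_t)$, $\xi_t=Y_t-m_t$ and $\ell_t=\|\hat Y_t-m_t\|^2$. Thus $\|\xi_t\|\le1$ and $\ell_t\le1$.

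## 3. Main results

We begin with an obstruction. One might try to save labels by requesting them at a rate that decreases very slowly. The next result shows that this fails, however slow the decrease.

**Theorem 2.** *Let $\mathcal X=\mathcal Y=[0,1]$. Consider a rule that is consistent for every noiseless binary target under every process in $\mathrm{SMV}$.*

1. *There are $\mathbb X\in\mathrm{SMV}$ and a binary label process, not necessarily generated by a kernel, for which $Q_T=o(T)$ fails with positive probability.*
2. *If the rule is deterministic, these labels can be taken to be noiseless.*

So for $q(T)=T$, an optimistically universal rule must be randomized, and its requests must depend on the labels. We construct such a rule, the *Audited Capped Tree* rule (ACT), and a version $\mathrm{ACT}_q$ for each budget.

**Theorem 3.** *For every separable metric space and every budget $q$, the rule $\mathrm{ACT}_q$ is optimistically universal for $q$.*

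**Theorem 4.** *For every separable metric space and every budget $q$,*
$$\mathrm{SUOL}_q=\mathrm{SMV}_q .$$
*The condition is already necessary for noiseless targets with two values.*

These two theorems answer Problems 1 and 2. Since SMV is necessary even with full supervision [6], the case $q(T)=T$ gives the following.

**Corollary 5.** *A single rule is universally consistent with $o(T)$ requests under every process that admits universal learning with full supervision.*

We also show that the hierarchy is strict and that the rule has to know the budget (Proposition 11). Our last result concerns partial monitoring, with the terms defined in Section 7.

**Theorem 6.** *In a finite stochastic partial monitoring game, the set of context processes admitting universal learning is*

- *the set of all processes, if the game is trivial;*
- *$\mathrm{SMV}$, if the game is observable and not trivial;*
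- *empty, if the game is not observable.*

*In each case there is an optimistically universal rule.*

## 4. On deterministic and non-adaptive sampling

The proof of Theorem 2 uses *runs*, that is, blocks of consecutive rounds with the same input. On i.i.d. points presented in runs of length $m$, a rule with $Q_T=o(T)$ eventually ignores most runs. We wait until this happens, freeze the data, and increase $m$. The resulting sequence is still in SMV. A similar argument is used for adversarial bandits in [4].

**Proof of Theorem 2.** Suppose that the conclusion of part 1 or of part 2 fails. We construct a deterministic labeled sequence in stages. Stage $m$ occupies the rounds in $(T_{m-1},T_m]$, where $T_0=0$. It consists of runs of length $m$, each with a previously unseen input and a constant binary label. We will ensure that
$$\mathbb E\sum_{t\le T_m}(\hat Y_t-Y_t)^2\ge T_m/5,\tag{2}$$
where the expectation is over the randomness of the rule.

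This gives a contradiction. The run lengths tend to infinity, so the sequence has $o(T)$ distinct inputs and belongs to SMV. Its labels are given by the indicator of a countable set, which is measurable. Consistency and bounded convergence then contradict (2).

Suppose the first $T_{m-1}$ rounds are fixed. Continue with i.i.d. uniform points, each repeated $m$ times. This process is in SMV, because i.i.d. processes are, and a finite prefix and repetitions preserve the condition. Almost surely, all the new runs have distinct, previously unseen inputs. Call a run of stage $m$ *ignored* if it contains no request. If $T_m\ge10T_{m-1}$ is the end of a run, the ignored runs cover at least $0.9\,T_m-mQ_{T_m}$ rounds.

*Part 1.* Give the new runs independent fair binary labels. By assumption $Q_T=o(T)$ almost surely, so we can choose $T_m$ as above with $\mathbb EQ_{T_m}\le T_m/(10m)$. The ignored runs then cover at least $0.8\,T_m$ rounds in expectation.

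Condition on the inputs, the private randomness and the labels requested up to $T_m$. This determines the predictions up to $T_m$, while the labels of ignored runs remain fair. Each round of an ignored run therefore has conditional expected loss at least $1/4$. So (2) holds on average over the data of stage $m$, and we fix a realization for which it holds.

*Part 2.* Give the new runs the label $0$. Almost surely the labels agree with the indicator of a finite set, so they are noiseless. Hence there are a realization and a time $T_m$ as above with $Q_{T_m}\le T_m/(10m)$ and total loss at most $T_m/10$.

Now change the label of every ignored run to $1$. The rule is deterministic and saw none of these labels, so it behaves as before up to $T_m$. Since $y^2+(1-y)^2\ge1/2$, its loss becomes at least $0.4\,T_m-0.1\,T_m$. This gives (2). ∎

## 5. An optimistically universal rule for $o(T)$ labels

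The rule keeps one predictor for each *level* $j\ge1$. Level $j$ requests at most a fraction $2^{-j}$ of the labels, and its average error is eventually of order $2^{-j}$. The time needed to reach this error depends on the process and the target, and is unknown. The rule therefore estimates the error of each level from a few random audits, and uses the highest level that passes.

### 5.1. Cells of the capped tree

Let $R_j=2\cdot4^j$ and $K_j=4^{R_j+1}$. The capped tree has maximum degree at most $4$, so a ball of radius $R_j$ for the tree distance contains at most $K_j$ rounds.

Going through the rounds in order, call $t$ a *$j$-center* if no earlier $j$-center is within tree distance $R_j$ of $t$. Assign each round $t$ to the earliest $j$-center $c_j(t)\le t$ within distance $R_j$. The rounds assigned to one center form a *level-$j$ cell*. Write $C_j(t)$ for the level-$j$ cell of $t$. This assignment depends only on $X_1,\dots,X_t$.

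**Lemma 7.** *Each level-$j$ cell has at most $K_j$ elements. If $T\ge4^j$, at most $4^{-j}T$ level-$j$ cells meet $[T]$. For every $T$,*
$$\sum_{t\le T}\ \max_{s\in C_j(t)\cap[T]}\|m_s-m_t\|\le K_j^2\,V_T .$$

**Proof.** A cell lies in a ball of radius $R_j$, which gives the first claim.

The set $[T]$ is a subtree. Distinct centers are at distance more than $R_j$, so the balls of radius $4^j$ around them are disjoint. If $[T]$ contains at least two centers, each of their balls contains at least $4^j$ elements of $[T]$, lying on a path towards another center. This gives the second claim, which is immediate if there is only one center.

Bound $\|m_t-m_{c_j(t)}\|$ by the sum of the increments along the path from $t$ to $c_j(t)$. If this path uses the edge $\{u,\phi(u)\}$, then $t$ is within distance $R_j$ of $u$. Each edge is thus used at most $K_j$ times, and
$$\sum_{t\le T}\|m_t-m_{c_j(t)}\|\le K_jV_T .$$
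By the triangle inequality, the maximum in the statement is at most $\sum_{s\in C_j(t)\cap[T]}\|m_s-m_{c_j(s)}\|$. Summing over $t$ counts each $s$ at most $K_j$ times. ∎

### 5.2. The rule and its consistency

Each cell of each level has its own store of labels. We call a label *spent* once it has been put in a store or used in an audit. All other labels are *unspent*, whether or not they were requested.

---

**Algorithm 1: the ACT rule**

Initially all stores are empty and $E_j=0$ for all $j\ge1$. At round $t$:

1. **Choose a level.** Let $J_t$ be the largest $j\ge2$ with $4^j\le t$ and $E_j\le3\cdot2^{-j}t$. If there is none, let $J_t=1$.
2. **Predict.** If the store of $C_{J_t}(t)$ holds $2^{J_t}$ labels, predict their average. Otherwise $t$ is a *training round*: predict $y_0$, request $Y_t$, and put it in that store.
3. **Prepare future audits.** Draw independent coins $B_{t,1},B_{t,2},B_{t,3}$, each equal to $1$ with probability $t^{-1/4}$. If any of them equals $1$, request $Y_t$.
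4. **Audit.** If $t\ge2$ is the $i$-th child of $s=\phi(t)$, set $B_t=B_{s,i}$. Call $t$ *checkable* if it is not a training round and $Y_s$ is unspent. If $t$ is checkable and $B_t=1$, request $Y_t$ and update
$$E_{J_t}\leftarrow E_{J_t}+s^{1/4}\,\langle\hat Y_t-Y_t,\ \hat Y_t-Y_s\rangle .$$

---

Round $1$ is a training round. If $B_t=1$, then $Y_s$ was requested at round $s$, so the audit can be carried out. Three coins suffice because of the cap. An audit multiplies two different residuals because a single squared residual would also measure the noise.

**Theorem 8.** *For every $\mathbb X\in\mathrm{SMV}$ and every kernel $\kappa$, ACT is consistent and $Q_T=o(T)$ almost surely.*

**Proof.** Let $E_j(T)$ be the value of $E_j$ after round $T$. Let $L_j(T)$ be the sum of $\ell_t$ over the checkable rounds $t\le T$ with $J_t=j$. All asymptotic statements below hold almost surely.

**Step 1: unspent labels remain independent.** Given $\mathbb X$, the tree and the cells are fixed, and the variables $(Y_t)_{t\ge1}$ and $(B_t)_{t\ge2}$ are independent. Let $\mathcal G_t$ be generated by $\mathbb X$, the coins $B_2,\dots,B_t$, and the indices and values of the labels spent by the end of round $t$. In particular, $\mathcal G_0=\sigma(\mathbb X)$.

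The requests made in line 3 change neither the stores nor the $E_j$. By induction, the level $J_t$, the prediction $\hat Y_t$, and the events that $t$ is a training round or is checkable are all $\mathcal G_{t-1}$-measurable.

Fix $I\subset[t-1]$. The event that $I$ is exactly the set of indices spent before round $t$ is determined by $\mathbb X$, $(B_u)_{u<t}$ and $(Y_u)_{u\in I}$. Consequently, on this event and conditionally on $\mathcal G_{t-1}$, the coin $B_t$ and the labels $(Y_u)_{u\notin I}$ are independent and have the same laws as given $\mathbb X$.

**Step 2: each fixed level is eventually accurate.** We show that for each fixed $j$,
$$L_j(T)\le2\cdot2^{-j}T+o(T).\tag{3}$$
For a level-$j$ cell $D$, let $S_D(t)$ be the sum of the $\xi_s$ over the labels in its store after round $t$. Fix $T$ and put $w_D=|D\cap[T]|$.

Consider a round $t\le T$ in $D$ with $J_t=j$ that is not a training round. The store is full at time $t$ and never changes afterwards. So $\hat Y_t-m_t$ equals $2^{-j}S_D(T)$ plus an average of vectors $m_s-m_t$ with $s\in D\cap[T]$. These vectors have norm at most $1$, and Lemma 7 gives
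$$L_j(T)\le2\cdot4^{-j}\sum_Dw_D\|S_D(T)\|^2+2K_j^2V_T .$$
Each store holds at most $2^j$ labels, and $\sum_Dw_D=T$. Expanding the squares yields
$$\sum_Dw_D\|S_D(T)\|^2\le2^jT+2\sum_{s\le T}\mathbf 1\{s\text{ is training},\,J_s=j\}\;w_{C_j(s)}\,\langle S_{C_j(s)}(s-1),\xi_s\rangle .$$
The weights are $\mathcal G_0$-measurable. By Step 1, the summands on the right are martingale differences, and they are bounded by $K_j2^j$. By Azuma's inequality, their sum exceeds $T^{3/4}$ with probability at most $\exp(-\sqrt T/(2K_j^24^j))$. This is summable in $T$. The Borel–Cantelli lemma and Theorem 1 now give (3).

**Step 3: the audits are accurate at all levels simultaneously.** We show that
$$\sum_{j\ge1}|E_j(T)-L_j(T)|=o(T).\tag{4}$$
Let $Z_t$ be the amount added to $E_{J_t}$ at round $t$, so that $|Z_t|\le t^{1/4}$. If $t$ is not checkable, then $Z_t=0$. If $t$ is checkable, both $Y_t$ and $Y_{\phi(t)}$ are unspent at the start of the round, and Step 1 gives
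$$\mathbb E[Z_t\mid\mathcal G_{t-1}]=\langle\hat Y_t-m_t,\ \hat Y_t-m_{\phi(t)}\rangle=\ell_t+\langle\hat Y_t-m_t,\ m_t-m_{\phi(t)}\rangle .$$
The last term has absolute value at most $\|m_t-m_{\phi(t)}\|$. Each round belongs to one level only. Hence the left side of (4) is at most $V_T+\sum_j|M_j(T)|$, where
$$M_j(T)=\sum_{t\le T}\mathbf 1\{J_t=j\}\big(Z_t-\mathbb E[Z_t\mid\mathcal G_{t-1}]\big).$$
The increments are bounded by $2T^{1/4}$, so Azuma's inequality gives
$$\mathbb P\big(|M_j(T)|>T^{7/8}\big)\le2\exp(-T^{1/4}/8).$$
At most $1+\log_4T$ levels are used by time $T$. A union bound and the Borel–Cantelli lemma give $\sum_j|M_j(T)|=o(T)$. With Theorem 1, this proves (4).

**Step 4: the number of requests.** By (3) and (4), each fixed $j\ge2$ passes the test in line 1 at all sufficiently late rounds. Therefore $J_t\to\infty$.

Fix $k\ge2$. The levels below $k$ are used finitely often. A level $j\ge k$ is used by time $T$ only if $4^j\le T$. By Lemma 7, it then has at most $2^j\cdot4^{-j}T=2^{-j}T$ training rounds. So there are at most $O(1)+2^{1-k}T$ training rounds in total. As $k$ is arbitrary, this number is $o(T)$.

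Lines 3 and 4 make at most $2\sum_{s\le T}\sum_{i\le3}B_{s,i}$ requests, which is $o(T)$ by the strong law of large numbers. Thus $Q_T=o(T)$.

**Step 5: the loss.** A round that is not checkable is a training round, or a child of a round whose label is spent. Every spent label was requested, and every round has at most three children. So at most $4Q_T$ rounds in $[T]$ are not checkable. Together with (4), this gives
$$\sum_{t\le T}\ell_t\le4Q_T+\sum_jL_j(T)=\sum_jE_j(T)+o(T).$$

Fix $k\ge2$ again. For $j<k$, $E_j(T)$ is eventually constant. For a level $j\ge k$ used by time $T$, consider the last round $t\le T$ with $J_t=j$. The test in line 1 held at that round, so $E_j(T)\le3\cdot2^{-j}T+T^{1/4}$. Unused levels have $E_j(T)=0$. Therefore
$$\sum_jE_j(T)\le O(1)+3\cdot2^{1-k}T+T^{1/4}\log_4T .$$
Letting $k\to\infty$ shows that $\sum_{t\le T}\ell_t=o(T)$. ∎

## 6. Generalization to smaller budgets

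Fix a budget $q$. By (1), $q(t-1)\le q(t)e^{-1/(Ct)}$. Iterating gives
$$q(S)\le\Big(\frac{S+1}{T+1}\Big)^{1/C}q(T)\qquad(0\le S\le T).\tag{5}$$
Taking $S=1$ shows that $q(T)$ is at least a constant times $T^{1/C}$.

### 6.1. Necessity

For a partition $\mathcal P$, the *random target* assigns to each cell the value $y_0$ or $y_1$ by a fair coin. The coins are independent of each other, of $\mathbb X$ and of the rule.

**Lemma 9.** *Suppose a rule is consistent under $\mathbb X$ for all noiseless targets with values in $\{y_0,y_1\}$. Run it on the random target of $\mathcal P$, and let $\epsilon>0$. Almost surely, $Q_T\ge N_{\mathcal P}(\epsilon,T)$ for all large $T$.*

**Proof.** Call a cell of $\mathcal P$ *unseen at time $T$* if no label was requested in it during $[T]$. Let $W_T$ count the rounds $t\le T$ whose input lies in such a cell. At most $Q_T$ cells are not unseen, so it suffices to show that $W_T\le\epsilon T$ for all large $T$.

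Let $\mathcal H_T$ be generated by $\mathbb X$, the private randomness and the labels requested in $[T]$. Let $\tau_n$ be the first $T\ge n$ with $W_T>\epsilon T$. This is a stopping time for $(\mathcal H_T)$.

Given $\mathcal H_T$, the first $T$ predictions are fixed, and the values of the unseen cells are independent and fair. Swapping $y_0$ and $y_1$ on all unseen cells preserves this conditional law. Put $d=\|y_0-y_1\|$. Every $y$ satisfies $\|y-y_0\|^2+\|y-y_1\|^2\ge d^2/2$, so the total losses before and after the swap sum to at least $d^2W_T/2$. Hence, with conditional probability at least $1/2$, the total loss is at least $d^2W_T/4$. Summing over the values of $\tau_n$ gives
$$\mathbb P(\tau_n<\infty)\le2\,\mathbb P\Big(\sup_{T\ge n}\frac1T\sum_{t\le T}\ell_t\ge\frac{\epsilon d^2}4\Big).$$
By consistency and Fubini's theorem, the right side tends to $0$ as $n\to\infty$. ∎

### 6.2. Sufficiency

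The rule $\mathrm{ACT}_q$ runs ACT on a random subsequence. Draw independent $U_t\sim\mathrm{Bernoulli}(p_t)$. At round $t$, predict what ACT would predict if $X_t$ were its next input. If $U_t=1$, pass $X_t$ to ACT, and request $Y_t$ if ACT does. If $U_t=0$, make no request and leave ACT unchanged.

Let $n(T)=\sum_{t\le T}U_t$, and let $\mathbb X'$ be the sequence of inputs passed to ACT. We use the following fact twice. Suppose each $u_t\in[0,1]$ is a function of the data, the coins of ACT and $U_1,\dots,U_{t-1}$. Then
$$\sum_{t\le T}(U_t-p_t)u_t=o(q(T))\quad(a.s.).\tag{6}$$
Indeed, $p_t/q(t)^2\le1/q(t-1)-1/q(t)$ for $t\ge2$. So the martingale $\sum_t(U_t-p_t)u_t/q(t)$ is bounded in $L^2$ and converges, and Kronecker's lemma gives (6). Taking $u_t=1$ shows that $n(T)/q(T)\to1$.

**Lemma 10.** *If $\mathbb X\in\mathrm{SMV}_q$, then $\mathbb X'\in\mathrm{SMV}$.*

**Proof.** Fix $\mathcal P$ and $0<\epsilon<1$. Take the $N_{\mathcal P}(\epsilon,T)$ cells visited most often during $[T]$, breaking ties by index. Let $I_T$ be the set of rounds in $[T]$ whose inputs lie outside them, so that $|I_T|\le\epsilon T$. For $T\ge1/\epsilon$, the monotonicity of $(p_t)$ and (5) give
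$$\sum_{t\in I_T}p_t\le q(\lfloor\epsilon T\rfloor)\le(2\epsilon)^{1/C}q(T)=:\lambda_T .$$
The set $I_T$ depends only on $\mathbb X$. By Chernoff's bound, $\sum_{t\in I_T}U_t>2\lambda_T$ has probability at most $e^{-\lambda_T/3}$, which is summable in $T$.

Almost surely, for all large $T$, the first $n(T)$ terms of $\mathbb X'$ therefore visit at most $N_{\mathcal P}(\epsilon,T)+2\lambda_T$ cells. After division by $n(T)$, this has upper limit at most $2(2\epsilon)^{1/C}$. Since $n(T)$ takes every positive integer value and $\epsilon$ is arbitrary, $\mathbb X'\in\mathrm{SMV}$. ∎

**Proof of Theorems 3 and 4.** Suppose some rule $q$-learns $\mathbb X$, even if only for noiseless targets with values in $\{y_0,y_1\}$. By Fubini's theorem, $Q_T=o(q(T))$ almost surely on the random target of any partition. Lemma 9 then gives $\mathbb X\in\mathrm{SMV}_q$.

Conversely, let $\mathbb X\in\mathrm{SMV}_q$. Given $\mathbb X'$, its labels are independent with laws $\kappa(X'_i)$. By Lemma 10 and Theorem 8, the rule $\mathrm{ACT}_q$ satisfies
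$$Q_T=o(n(T))=o(q(T))\qquad\text{and}\qquad\sum_{t\le T}U_t\ell_t=o(q(T)).$$
The prediction at round $t$ does not depend on $U_t,U_{t+1},\dots$, so (6) applies with $u_t=\ell_t$. It gives $\sum_{t\le T}p_t\ell_t=o(q(T))$. Finally, $p_t\ge p_T\ge q(T)/(CT)$ for $t\le T$, and so
$$\frac1T\sum_{t\le T}\ell_t\le\frac C{q(T)}\sum_{t\le T}p_t\ell_t\to0\quad(a.s.).$$
Thus $\mathrm{ACT}_q$ $q$-learns every process in $\mathrm{SMV}_q$, which proves both theorems. ∎

### 6.3. The budget must be known

**Proposition 11.** *Let $\mathcal X$ be infinite, and let $q,q'$ be budgets with $q=o(q')$. Then $\mathrm{SMV}_q\subsetneq\mathrm{SMV}_{q'}$, and no rule is optimistically universal for both.*

**Proof.** The inclusion is clear. Note that $q(T)=o(T)$. Choose distinct points $z$ and $z_{m,i}$ for $m,i\ge1$. Let $\mathcal P$ consist of these singletons and the rest of $\mathcal X$. For each $m$, define
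$$x^m_t=\begin{cases}z_{m,\lceil8Cm\,q(t)\rceil}&\text{if }m\text{ divides }t,\\ z&\text{otherwise.}\end{cases}$$
This sequence visits $O(q(T))$ points by time $T$, so it belongs to $\mathrm{SMV}_{q'}$.

For large $T$, each $z_{m,i}$ occurs at most $1+1/(8Cm\,p_T)\le T/(4m\,q(T))$ times in $[T]$. A set of cells that misses at most $T/(2m)$ rounds must cover at least $T/(4m)$ occurrences of these points. Hence
$$N_{\mathcal P}\big(1/(2m),T\big)\ge q(T)\quad\text{for all large }T.\tag{7}$$
Membership in $\mathrm{SMV}_{q'}$ and (7) both persist if finitely many terms are changed. In particular, the inclusion is strict.

Now take a rule that is universally consistent on $\mathrm{SMV}_{q'}$. We build a noiseless labeled sequence in stages, starting from $T_0=0$. Given its first $T_{m-1}$ rounds, continue with the inputs $x_t^m$ and apply Lemma 9. The random target agrees with the labels already fixed with positive probability, so the lemma also holds conditionally on this agreement. By (7), there are a compatible target and a time $T_m>2T_{m-1}$ such that $\mathbb P(Q_{T_m}\ge q(T_m))\ge1/2$. Freeze the data up to $T_m$.

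The limit sequence equals $z$ on a set of rounds of density one, so it belongs to $\mathrm{SMV}_q$. Its labels come from a measurable target, since it has countably many inputs. Yet with probability at least $1/2$, $Q_T\ge q(T)$ infinitely often. So the rule does not $q$-learn this sequence. ∎

## 7. Universal learning under partial monitoring

A finite game consists of a set of actions $\mathcal A$, a set of outcomes $\mathcal O$, a loss $L:\mathcal A\times\mathcal O\to[0,1]$ and a feedback map $H:\mathcal A\times\mathcal O\to\Sigma$. Let $\Delta$ be the simplex of distributions on $\mathcal O$. Given the contexts $\mathbb X$, the outcomes $O_t$ are independent with laws $\nu(X_t)$, where $\nu:\mathcal X\to\Delta$ is measurable and unknown. The player sees $X_t$, chooses $a_t$, and observes only $H(a_t,O_t)$.

For $\mu\in\Delta$, define
$$r_a(\mu)=\max_{b\in\mathcal A}\sum_o\mu(o)\big(L(a,o)-L(b,o)\big),\qquad(S\mu)(a,\sigma)=\mu\{o:H(a,o)=\sigma\}.$$
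Action $a$ is optimal for $\mu$ if $r_a(\mu)=0$. A player is *universally consistent* under $\mathbb X$ if $\sum_{t\le T}r_{a_t}(\nu(X_t))=o(T)$ almost surely for every $\nu$.

The game is *trivial* if one action is optimal on all of $\Delta$. It is *observable* if, for every $v\in S\Delta$, one action is optimal on the whole fiber $F_v=\{\mu\in\Delta:S\mu=v\}$. This is a way of stating the global observability condition of [14]. Apple tasting [19] and prediction with a cost per label are examples.

**Proof of Theorem 6.** In a trivial game, the player always chooses an action that is optimal on $\Delta$.

*Games that are not observable.* Some fiber contains, for each action $a$, a distribution $\mu_a$ with $r_a(\mu_a)>0$. The constant environments $\nu\equiv\mu_a$ give the same feedback law for every action. They therefore induce the same law of the sequence $(a_t)$. Consistency under $\mu_a$ forces $a$ to be played $o(T)$ times almost surely. This cannot hold for every $a$.

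*Necessity of SMV in nontrivial games.* An action that is optimal for every point mass $\delta_o$ is optimal on $\Delta$. So there is $\gamma>0$ with $|\mathcal O|^{-1}\sum_or_a(\delta_o)\ge\gamma$ for all $a$.

Given a partition $\mathcal P$, attach an independent uniform outcome to each cell. Condition on $\mathbb X$, the player's randomness and the outcomes of the cells visited earlier. At the first visit to a cell, the conditional expected regret is at least $\gamma$. By Azuma's inequality, the total regret is almost surely at least $\gamma N_{\mathcal P}(0,T)-o(T)$. For a universally consistent player, Fubini's theorem then gives $N_{\mathcal P}(0,T)=o(T)$ almost surely.

*Sufficiency of SMV in observable games.* We use Hoffman's bound [17]. For a fixed matrix $M$, it states that the distance from a point $x$ to a nonempty polyhedron $\{u:Mu\le b\}$ is at most a constant times $\|(Mx-b)_+\|$, with the constant independent of $b$ and $x$. Hence there is $h$ such that, for all $\mu\in\Delta$ and $v\in S\Delta$, some $\mu'\in F_v$ has $\|\mu-\mu'\|_1\le h\|S\mu-v\|$.

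Let $a(v)$ be the first action that is optimal on all of $F_v$. Each $r_a$ is $1$-Lipschitz for $\|\cdot\|_1$, so
$$r_{a(v)}(\mu)\le h\,\|S\mu-v\|.\tag{8}$$
The same argument shows that the set of $v$ on whose fiber a given action is optimal is closed. Thus $a(\cdot)$ is measurable.

Draw independent uniform actions $A_t$, and let $Y_t$ be the basis vector of $\mathbb R^{\mathcal A\times\Sigma}$ indexed by $(A_t,H(A_t,O_t))$. These labels are generated by a kernel, with means $m_t=S\nu(X_t)/|\mathcal A|$. Run ACT on them, after rescaling. Its decision to request $Y_t$ does not depend on $Y_t$, so the player can act as follows.

- If ACT requests $Y_t$, play $A_t$. The feedback reveals $Y_t$.
- Otherwise play $a(v_t)$, where $v_t$ is the Euclidean projection of $|\mathcal A|\hat Y_t$ onto $S\Delta$.

By (8) and the Cauchy–Schwarz inequality, the total regret is at most
$$Q_T+h|\mathcal A|\sum_{t\le T}\|\hat Y_t-m_t\|\le Q_T+h|\mathcal A|\Big(T\sum_{t\le T}\ell_t\Big)^{1/2}.$$
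By Theorem 8, this is $o(T)$ almost surely under every $\mathbb X\in\mathrm{SMV}$. The player does not depend on the process, so it is optimistically universal. ∎

If $\mathrm{ACT}_q$ replaces ACT, the same player is universally consistent on $\mathrm{SMV}_q$ and explores in only $o(q(T))$ rounds.

## 8. Conclusion

For every budget of regular polynomial growth, we characterized the processes that admit universal selective sampling and gave an optimistically universal rule. Label noise does not change the characterization, and every learnable process can be learned from a vanishing fraction of its labels. The same rule yields the classification for finite stochastic partial monitoring.

Two questions remain. First, condition (1) excludes slowly growing budgets such as $\log T$, and we make no claim about them. Second, Theorem 2 shows that no single rule handles all of SMV with $o(T)$ requests when the responses are arbitrary. It would be interesting to identify the processes that admit a rule tailored to them in that setting.
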